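# Kernel Two-sample Tests with Wild Bootstrap Calibration for Repulsive Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel tests of Fromont, Laurent, Lerasle and Reynaud-Bouret compare the intensities of two point processes by drawing independent signs for the pooled points. This calibration is exact for Poisson processes. We ask what the unmodified tests do when the points repel each other. For Mercer kernels of small influence, we prove that single and aggregated tests keep their level, up to a polynomially small term, uniformly over all strongly Rayleigh processes. This class contains the finite Hermitian determinantal processes. Each process is observed once, and neither stationarity nor decay of correlations is assumed. The proof rests on a dimension-free invariance principle for degenerate U-statistics of such processes. We also determine the separation rates. Although repulsion lowers the variance of every linear statistic, it can make testing as hard as estimation, and the same aggregated test adapts to its strength.

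**Keywords:** Two-sample problem, kernel methods, wild bootstrap, determinantal process, strongly Rayleigh process, invariance principle, adaptive tests.

## 1. Introduction

We consider the problem of deciding whether two independent point processes, each observed once, have the same intensity. Fromont et al. (2012, 2013) treat Poisson processes by means of kernel U-statistics and a wild bootstrap. Their control of the level uses a special property: under the null hypothesis, given the pooled points, the sample labels are independent fair signs. Many point patterns are more regular than Poisson ones, and their labels are then dependent. Can the tests still be trusted?

Other calibrations rely on other structure. Permutation tests (Kim et al., 2022; Schrab et al., 2023) use exchangeable observations. The independence tests of Albert et al. (2015) allow general point processes but need replicates. The dependent wild bootstrap of Chwialkowski et al. (2014) needs weakly dependent time series. We assume only the strong Rayleigh property of Borcea et al. (2009).

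For linear statistics one expects a conservative test, because repulsion reduces variances and central limit theorems are available (Soshnikov, 2002; Ghosh et al., 2017; Michelen and Sahasrabudhe, 2019). Adaptive tests, however, involve many quadratic forms, whose ranks may far exceed the number of points. The limit theorems we know for such statistics require independence (de Jong, 1987; Mossel et al., 2010) or decay of correlations (Błaszczyszyn et al., 2019).

Our first contribution is a Gaussian approximation for families of Mercer U-statistics of an arbitrary strongly Rayleigh process. The error does not depend on the ranks of the kernels or on the underlying space.

Our second contribution answers the above question. The level of the aggregated test exceeds α by at most a power of an influence coefficient, times a power of the number of kernels. For Haar kernels of dimension $D$ and about $n$ points, this coefficient is of order at most $\sqrt D/n$, which covers every resolution needed for adaptation.

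Our third contribution concerns power. Repulsion of strength $p$ adds a term $pD/n$ to the Poisson oracle inequality, and no test can avoid the resulting loss in rate.

Sections 2 and 3 describe the processes and the tests. Section 4 states the Gaussian approximation, and Section 5 treats the two kinds of error. The proofs are in the appendices.

## 2. Two-sample problems for repulsive processes

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. For a finite set $E$, a random vector of $\mathbb N^E$ is stable if its probability generating function is a stable polynomial. A finite point process is *strongly Rayleigh* (SR) if, for every finite measurable partition, its vector of counts is a limit in distribution of stable vectors.

Stability is preserved by products, by differentiation, and by substitution of affine forms with nonnegative coefficients, unless the result is zero. Hence the SR class is closed under independent superposition, independent thinning, and marking by i.i.d. signs.

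**Independent points.** Finitely many independent points, with arbitrary distributions, form an SR process. This includes i.i.d. samples of fixed size and stratified samples. Poisson processes are obtained as limits.

**Determinantal processes.** A determinantal process with a Hermitian trace class kernel is SR, since it is a limit of processes whose generating functions are stable determinants (Borcea et al., 2009).

**Thinned processes.** For $p\in(0,1]$, we call a process *$p$-repulsive* if it is obtained from an SR process by keeping each point independently with probability $p$. Poisson processes are $p$-repulsive for every $p$. A determinantal process whose kernel has operator norm at most $p$ is $p$-repulsive.

Let $Z^{(1)}$ and $Z^{(2)}$ be independent SR processes on $\mathcal Z$, with intensities $s_1$ and $s_2$ with respect to $n\,d\nu$. We test $(H_0)$ "$s_1=s_2$". The two processes may have different dependence structures under $(H_0)$. We write $Z=\{Z_1,\dots,Z_N\}$ for the pooled process, and set $\varepsilon_i^0=1$ or $-1$ according to whether $Z_i$ comes from $Z^{(1)}$ or $Z^{(2)}$.

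## 3. Single and aggregated kernel tests

By a Mercer kernel we mean $K(z,z')=\langle\theta(z),\theta(z')\rangle$, where $\theta$ is a bounded measurable map into a separable Hilbert space. With independent Rademacher variables $\varepsilon_i$, put
$$T_K=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i^0\varepsilon_j^0,\qquad T_K^\varepsilon=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i\varepsilon_j .$$

Take a finite collection $\{K_m,m\in\mathcal M\}$ and weights satisfying $\sum_m e^{-w_m}\le1$. Define
$$q_m^{(Z)}(v)=\inf\{t:\mathbb P(T^\varepsilon_{K_m}>t\mid Z)<v\}.$$
Let $u_\alpha^{(Z)}$ be the largest $u$ for which
$$\mathbb P\big(\exists m:\ T^\varepsilon_{K_m}>q_m^{(Z)}(ue^{-w_m})\ \big|\ Z\big)\le\alpha .\tag{1}$$
With this convention for quantiles, the left side is left-continuous in $u$, so the largest value exists. A union bound gives $u_\alpha^{(Z)}\ge\alpha$.

The test $\Phi_\alpha$ of Fromont et al. (2012) rejects $(H_0)$ when $T_{K_m}>q_m^{(Z)}(u_\alpha^{(Z)}e^{-w_m})$ for some $m$. Single tests correspond to $|\mathcal M|=1$.

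## 4. Gaussian approximation of kernel statistics

Let $\xi=\sum_i\delta_{x_i}$ be an SR process with intensity measure $\rho$ and second factorial moment measure $\rho^{(2)}$. We write $\rho(f)=\int f\,d\rho$, and call
$$\Gamma=\rho\otimes\rho-\rho^{(2)}$$
the *pair deficit* of $\xi$. It vanishes for Poisson processes, and $\operatorname{Var}\xi(f)=\rho(f^2)-\Gamma(f\otimes f)$. Set $U_K=\sum_{i\ne j}K(x_i,x_j)$ and $K_y=K(y,\cdot)$. The notation $K^2$ always means the pointwise square, and $C$ is an absolute constant unless stated otherwise.

**Proposition 1.** *The measure $\Gamma$ is nonnegative, and its marginals are at most $\rho$. For every Mercer kernel,*
$$0\le\Gamma(K)\le\int K(x,x)\,d\rho(x),\qquad \mathbb EU_K=\rho^{\otimes2}(K)-\Gamma(K),$$
$$\operatorname{Var}U_K\le C\Big(\int\rho(K_y)^2\,d\rho(y)+\rho^{\otimes2}(K^2)+\|K\|_\infty\Gamma(K)\Big).$$

**Theorem 2.** *Let $K_1,\dots,K_k$ be Mercer kernels with feature maps $\theta_m$. Assume that, for every $m$,*
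$$\|K_m\|_\infty\le\tau\le1,\quad \rho^{\otimes2}(K_m)\le1,\quad \rho^{\otimes2}(K_m^2)\le1,\quad \Gamma(K_m)\le L,\quad \Gamma(K_m^2)\le\Delta .$$
*Let $(\mathcal G_m)_m$ be Gaussian with the mean and covariance of $(\xi(\theta_m))_m$. Set $U=(U_{K_m})_m$ and $Q=(|\mathcal G_m|^2-\rho(|\theta_m|^2))_m$. If $\phi\in C^4(\mathbb R^k)$ and all its partial derivatives of order $0$ to $4$ are bounded by $1$, then*
$$|\mathbb E\phi(U)-\mathbb E\phi(Q)|\le Ck^C\sqrt{\tau+\tau L+\Delta}.$$

**Comments.**

1. The term $\Delta$ cannot be removed. Put one point with a fair sign $\sigma$ in each of $n$ blocks. Let $K=n^{-1/2}\sigma\sigma'$ within blocks and $K=0$ across blocks. Then $\tau=n^{-1/2}$, $L=0$ and $U=0$, whereas $Q$ tends to a normal variable of variance $2$.

2. The proof reveals the points in random order, as do Pemantle and Peres (2014) and the localization schemes of Chen and Eldan (2022). In the spirit of Lindeberg's method for martingales (Bolthausen, 1982), the hidden part is replaced by a Gaussian vector with the same conditional moments. The key estimate is that revealing a point changes the conditional covariance by at most the second moment of one point.

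## 5. Probabilities of first and second kind errors

### 5.1. First kind error

Let $B_K=n^2\iint K^2(z,z')(s_1+s_2)(z)(s_1+s_2)(z')\,d\nu_z\,d\nu_{z'}$, assumed positive, and let $K^-=\max(-K,0)$. Define the influence coefficient
$$\tau(K)=\frac{\|K\|_\infty}{\sqrt{B_K}}+\frac{\mathbb EN\,\|K\|_\infty\|K^-\|_\infty}{B_K}.$$
It depends on the processes only through their intensities.

**Theorem 3.** *Let $\alpha\le1/2$, and let the $K_m$ be Mercer kernels. For all independent SR processes satisfying $(H_0)$,*
$$\mathbb P(\Phi_\alpha=1)\le\alpha+C|\mathcal M|^C\max_{m\in\mathcal M}\tau(K_m)^{1/60}.$$

**Comments.**

1. For a fixed kernel and fixed $s_1=s_2$, we have $\tau(K)=O(1/n)$. The Haar and Dirichlet projection kernels of dimension $D$ have diagonal $D$, so that $B_K\ge D(\mathbb EN)^2$. Thus $\tau(K)\le\sqrt D/\mathbb EN$ for Haar, and $\tau(K)\le2D/\mathbb EN$ for Dirichlet. A Gaussian kernel of bandwidth $h\le1$ on $[0,1]^d$ satisfies $\tau(K)\le C_dh^{-d/2}/\mathbb EN$. These bounds hold for every intensity.

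2. Some condition on the kernels is necessary. Take two uniform samples of size $n$ on $[0,1]$, and the Haar projection kernel of dimension $D$ with the constant function omitted. As $D\to\infty$, all off-diagonal entries equal $-1$ with probability tending to one. In that case $T_K^\varepsilon=2n-(\sum_i\varepsilon_i)^2$ and $T_K=2n$. The single test therefore rejects with probability tending to one whenever $\binom{2n}{n}4^{-n}<\alpha$.

3. The exact conditional control available for Poisson processes is lost. Take two uniform samples of size two, the two-cell Haar kernel and $\alpha=1/4$. Given that each cell contains two points, the rejection probability is $1/3$.

4. We have not optimized the exponent, and the bound is not meant for numerical calibration. Kernels that are not positive semidefinite, such as the Epanechnikov kernel, are not covered.

### 5.2. Second kind error

Let $\nu$ be the Lebesgue measure on $[0,1]$. Denote by $\Pi_J$ the projection onto functions constant on the $2^J$ dyadic intervals, and by $K_J$ its kernel. We aggregate $K_0,\dots,K_{\bar J}$, where $2^{\bar J}\le n^2$, with weights $w_J=2\ln(J+1)+\ln(\pi^2/6)$. Put $f=s_1-s_2$, and define the Besov body
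$$\mathcal B(\delta,r)=\{f:\|f-\Pi_Jf\|_2\le r2^{-J\delta}\text{ for all }J\ge0\}.$$

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ and $p\in(0,1]$.*

*1. Suppose that both processes are $p$-repulsive and that $\|s_1+s_2\|_\infty\le S$. There is a constant $C'=C'(\alpha,\beta,S)$ such that $\mathbb P(\Phi_\alpha=0)\le\beta$ whenever*
$$\|f\|_2^2\ge\min_{J\le\bar J}\Big\{\|f-\Pi_Jf\|_2^2+C'\,\frac{(1+w_J)2^{J/2}+p\,2^J}{n}\Big\}.$$

*2. Fix $\delta,r>0$. Let $\Psi$ be any test with rejection probability at most $\alpha$ for Poisson processes with $s_1=s_2=1$. There are independent $p$-repulsive processes with*
$$s_1,s_2\le2,\qquad f\in\mathcal B(\delta,r),\qquad \|f\|_2\ge c_{\delta,r}\,(p/n)^{\delta/(2\delta+1)},$$
*against which $\Psi$ has power at most $\alpha+o(1)$ as $n\to\infty$, uniformly in $p$ and $\Psi$.*

**Comments.**

1. Choose $2^{\bar J}$ of order $n^2e^{-\sqrt{\ln n}}$. By Theorem 3, the level is at most $\alpha+o(1)$, for $\alpha\le1/2$, uniformly over SR nulls with $\int s_1\,d\nu$ bounded below. Optimizing over $J$ shows that, without knowing $\delta$ or $p$, the test has separation rate at most of order
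$$\Big(\frac{\ln\ln n}{n}\Big)^{2\delta/(4\delta+1)}+\Big(\frac pn\Big)^{\delta/(2\delta+1)}.$$
Up to the iterated logarithm, the first term is already necessary for Poisson processes (Fromont et al., 2012, 2013). The second is necessary by part 2.

2. Up to the same logarithm, the two regimes meet at $p=n^{-1/(4\delta+1)}$. Over all SR processes, the minimax separation rate is the estimation rate $n^{-\delta/(2\delta+1)}$, and $\Phi_\alpha$ attains it with no loss for adaptation. The reason for the slower rate is that the fluctuations removed by repulsion can be exactly replaced by a difference of intensities.

## Appendix A. The effect of one point on a stable vector

It suffices to prove Proposition 1 and Theorem 2 for stable vectors on a finite set $E$, with finite-dimensional features. Indeed, first approximate each feature map pointwise by simple maps with the same bound. Then approximate the resulting count vector by stable vectors.

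The total count of a stable vector has a real-rooted generating function, so it is a sum of independent Bernoulli variables. Tightness bounds the means of such sums, and hence all their moments. All quantities in the two statements therefore converge. Rescaling the features by factors tending to one preserves the normalizations.

Let $g$ be the generating function of a stable vector. Its mean, pair deficit and covariance are
$$\lambda=\nabla\log g(\mathbf1),\qquad \Gamma=-\nabla^2\log g(\mathbf1),\qquad \operatorname{diag}\lambda-\Gamma .$$
For $\lambda_x>0$, its *reduced Palm version* at $x$ is the stable vector with generating function $g^x=\partial_xg/\lambda_x$. Sites with $\lambda_x=0$ are omitted from all sums. Put
$$\varphi_x=g/\partial_xg,\qquad \mu_x=\nabla\log\varphi_x(\mathbf1),\qquad R_x=-\nabla^2\log\varphi_x(\mathbf1).$$
Then $g^x$ has mean $\lambda-\mu_x$ and pair deficit $\Gamma-R_x$. Moreover $\lambda_x\mu_x(y)=\Gamma(x,y)$. We view vectors and matrices as measures on $E$ and $E^2$, and write $\preceq$ for the positive semidefinite order.

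**Lemma 5.** *Each $\mu_x$ is a nonnegative measure of mass at most one, with $\mu_x\le\lambda$ and $\sum_x\lambda_x\mu_x\le\lambda$. Furthermore,*
$$\mu_x\mu_x^\top\preceq R_x\preceq2\operatorname{diag}\mu_x,\qquad \sum_x\lambda_xR_x\preceq2\Gamma,\qquad \sum_x\lambda_x\mu_x\mu_x^\top\preceq\Gamma,\tag{2}$$
$$\log g(u)\le\lambda(u-\mathbf 1)\qquad\text{for }u\in(0,\infty)^E.\tag{3}$$

*Proof.* We use two published results. The homogenization of a stable polynomial with nonnegative coefficients is stable (Borcea et al., 2009, Theorem 4.5). For a homogeneous real stable polynomial, the connected component of its nonvanishing set that contains the open positive orthant is convex (Gårding, 1959).

Suppose that $P_0(u)+zP_1(u)$ is stable, where $P_0,P_1$ are nonzero and have nonnegative coefficients. Intersect the convex component of its homogenization with $\{u_0=1,\ u>0\}$, where $u_0$ is the homogenizing variable. The result is $\{u>0,\ z>-P_0(u)/P_1(u)\}$. Hence $P_0/P_1$ is concave on the positive orthant (compare Bauschke et al., 2001). We apply this fact three times.

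First, $g+z\partial_xg$ is stable, because $\operatorname{Im}(\partial_xg/g)\le0$ on the product of upper half-planes. So $\varphi_x$ is concave, which gives $\mu_x\mu_x^\top\preceq R_x$. A positive concave function on the orthant is nondecreasing and satisfies $\mathbf1\cdot\nabla\varphi_x(\mathbf1)\le\varphi_x(\mathbf1)$. Thus $\mu_x$ is nonnegative with mass at most one. Nonnegativity of the Palm mean gives $\mu_x\le\lambda$, and symmetry of $\Gamma$ gives $\sum_x\lambda_x\mu_x\le\lambda$.

Second, invert all variables in $g+z\partial_xg$ and clear denominators. This preserves stability, so $u\mapsto1/\varphi_x(1/u)$ is concave. Its Hessian at $\mathbf1$, divided by its value, is $R_x-2\operatorname{diag}\mu_x+\mu_x\mu_x^\top$. This proves the upper bound on $R_x$.

Third, let $\tilde g(u_0,u)=u_0^dg(u/u_0)$ with $d>\deg g$. The function $\partial_0\tilde g/\tilde g$ is the reciprocal of a positive concave function, and hence is convex. At $u_0=1$ it equals $d-\sum_xu_x\partial_x\log g(u)$. Computing its Hessian at $\mathbf1$ yields
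$$\sum_x\lambda_x(R_x+\mu_x\mu_x^\top)\preceq2\Gamma ,$$
which completes (2).

In particular $\Gamma\succeq0$. Applying this after positive rescalings of the variables shows that $\log g$ is concave, and (3) follows. ∎

The lemma, together with $\operatorname{diag}\lambda-\Gamma\succeq0$, proves all of Proposition 1 except the variance bound.

## Appendix B. Revealing the points, and proof of Proposition 1

Give the points of $\xi$ independent exponential clocks of rate one. Let $\eta_t$ count the points revealed by time $t$, and let $\mathcal F_t$ be its filtration. Given $\mathcal F_t$, the hidden vector $\xi-\eta_t$ has the stable generating function
$$g_t(u)=\frac{(\partial^{\eta_t}g)(e^{-t}u)}{(\partial^{\eta_t}g)(e^{-t}\mathbf1)}.$$
From now on, $\lambda,\Gamma,\mu_x,R_x$ refer to $g_t$, with a time index when needed. Thus $\lambda_0=\rho$.

The process $\eta_t$ is a finite-state Markov chain. It gains a point at $x$ at rate $\lambda_x$, and $g_t$ then becomes $g_t^x$. Let $\mathcal L$ denote its space-time generator, that is, the time derivative plus the rate-weighted sum of jumps.

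Hidden points disappear at rate one and hidden pairs at rate two. Hence $\mathcal L\lambda=-\lambda$ and $\mathcal L(\lambda\lambda^\top-\Gamma)=-2(\lambda\lambda^\top-\Gamma)$. Since $\lambda$ jumps by $-\mu_x$, we obtain from (2)
$$\mathcal L\Gamma=-2\Gamma+\sum_x\lambda_x\mu_x\mu_x^\top\preceq-\Gamma .$$
Consequently, for every Mercer kernel,
$$\int_0^\infty\mathbb E\Gamma_t(K)\,dt\le\Gamma_0(K).\tag{4}$$
This applies also to $K^2$, which is Mercer by the Schur product theorem.

**Lemma 6.** *For $q\in\{2,4\}$ and a nonnegative measure $\pi$, set*
$$h_q(y,\pi)=|\pi(K_y)|^q+\pi(K_y^2)^{q/2},\qquad I_q=\int_0^\infty\mathbb E\sum_y\lambda_t(y)\,h_q(y,\eta_t+\lambda_t)\,dt .$$
*Let $A=\sum_y\rho_y\,\rho(K_y)^2$ and $B=\rho^{\otimes2}(K^2)$. Then $I_2\le C(A+B)$. Under the assumptions of Theorem 2, $I_2\le C$ and $I_4\le C\tau$.*

*Proof.* Split $\eta_t+\lambda_t$ into $\eta_t+\lambda_t-\mu_y$ and $\mu_y$. The second part satisfies
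$$\sum_y\lambda_yh_q(y,\mu_y)\le2\|K\|_\infty^{q-2}\,\Gamma_t(K^2).$$
By (4) and $\Gamma_0\le\rho\otimes\rho$, its integrated expectation is at most $2\|K\|_\infty^{q-2}B$.

For the first part, sum $h_q(y,\xi-\delta_y)$ over the hidden points $y$. Its expectation can be computed directly, or after conditioning on $\mathcal F_t$. Jensen's inequality then gives
$$\mathbb E\sum_y\lambda_t(y)\,h_q(y,\eta_t+\lambda_t-\mu_y)\le e^{-t}\sum_y\rho_y\,\mathbb Eh_q(y,\xi^y),$$
where $\xi^y$ is the reduced Palm version of $\xi$.

Put $\sigma_y^2=\rho(K_y^2)$, so that $\sum_y\rho_y\sigma_y^2=B$. By Lemma 5,
$$|\mathbb E\xi^y(K_y)|\le|\rho(K_y)|+\sigma_y,\qquad \operatorname{Var}\xi^y(K_y)\le\sigma_y^2,\qquad \mathbb E\xi^y(K_y^2)\le\sigma_y^2 .$$
This proves the first assertion.

Under the assumptions of Theorem 2, $|\rho(\theta)|\le1$, and $\rho(\theta\otimes\theta)$ has Hilbert–Schmidt norm at most one. Hence $A\le1$, $\rho(K_y)^2\le\tau$ and $\sigma_y^2\le\tau$. Let $S_y$ be the centered version of $\xi^y(K_y)$. Apply (3) with $u=\exp(\pm K_y/\sqrt\tau)$ to get
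$$\frac{\mathbb ES_y^4}{24\tau^2}\le\mathbb E\cosh(S_y/\sqrt\tau)-1\le e^{\sigma_y^2/\tau}-1\le\frac{2\sigma_y^2}{\tau}.$$
Also $\mathbb E\xi^y(K_y^2)^2\le\sigma_y^4+\tau^2\sigma_y^2$. Therefore $\mathbb Eh_4(y,\xi^y)\le C\tau(\rho(K_y)^2+\sigma_y^2)$, which finishes the proof. ∎

Define the martingales $X_t=\mathbb E[\xi(\theta)\mid\mathcal F_t]$ and $W_t=\mathbb E[U_K\mid\mathcal F_t]$. Since $U_K=|\xi(\theta)|^2-\xi(|\theta|^2)$,
$$X=(\eta+\lambda)(\theta),\qquad W=|X|^2-\Gamma(K)-\eta(|\theta|^2).$$
Their jumps at $x$ are
$$v_x=\theta(x)-\mu_x(\theta),\qquad \omega_x=2\langle X,v_x\rangle+j_x,$$
where
$$j_x=|\mu_x(\theta)|^2-2\langle\theta(x),\mu_x(\theta)\rangle+R_x(K).$$
By (2), $|\mu_x(\theta)|^2\le R_x(K)\le2\|K\|_\infty$. Thus $j_x^2\le25\|K\|_\infty R_x(K)$, and
$$|j_x|\le8\|K\|_\infty,\qquad \sum_x\lambda_xj_x^2\le50\|K\|_\infty\Gamma(K).\tag{5}$$

Jensen's inequality and $\sum_x\lambda_x\mu_x\le\lambda$ give
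$$\sum_x\lambda_x\langle X,v_x\rangle^2\le4\sum_y\lambda_y\big((\eta+\lambda)(K_y)\big)^2.$$
Since $\operatorname{Var}U_K=\int_0^\infty\mathbb E\sum_x\lambda_x\omega_x^2\,dt$, the variance bound follows from (4), (5) and Lemma 6. ∎

## Appendix C. Proof of Theorem 2

We may assume that $\kappa=\tau+\tau L+\Delta\le1$. The symbol $\lesssim$ hides a factor $Ck^C$.

Let $\theta=(\theta_m)_m$ take values in the direct sum of the feature spaces. Write $P_m$ for the projection onto the $m$th summand, and $z_m=P_mz$. Define $X,W,v_x,\omega_x,j_x$ componentwise as in Appendix B, and let $\Sigma_t=\operatorname{Cov}(\xi(\theta)\mid\mathcal F_t)$.

The jump of $\Sigma$ at $x$ is $-H_x$, where $H_x$ is the image of the matrix $\operatorname{diag}\mu_x-R_x$ under the feature map. By (2),
$$-\mu_x(\theta\otimes\theta)\preceq H_x\preceq\mu_x(\theta\otimes\theta).\tag{6}$$
The processes $X$, $W$ and $\Sigma+X\otimes X$ are martingales. Hence, between jumps,
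$$\partial_tX=-\sum_x\lambda_xv_x,\quad \partial_tW=-\sum_x\lambda_x\omega_x,\quad \partial_t\Sigma=\sum_x\lambda_x(H_x-v_x\otimes v_x).\tag{7}$$

**Gaussian completion.** For $G\sim\mathcal N(0,\Sigma)$, set
$$V(W,X,\Sigma)=\mathbb E_G\phi(Y),\qquad Y_m=W_m+2\langle X_m,G\rangle+|G_m|^2-\operatorname{tr}(P_m\Sigma).$$
At time zero, $V=\mathbb E\phi(Q)$. As $t\to\infty$, $V\to\phi(U)$ almost surely. Therefore
$$\mathbb E\phi(U)-\mathbb E\phi(Q)=\int_0^\infty\mathbb E\,\mathcal LV\,dt .$$

Fix a state and a site $x$, and omit the subscript $x$. For $s\in[0,1]$, put $F(s)=V(W+s\omega,X+sv,\Sigma-sH)$. With $G\sim\mathcal N(0,\Sigma-sH)$, write
$$\zeta=X+sv+G,\qquad a_m=\omega_m+2\langle v_m,G\rangle,\qquad b_{ml}=\langle\zeta_m,H\zeta_l\rangle .$$

Let $\psi$ be $\phi$ or one of its derivatives of order at most two, and let $P(s,G)$ be a polynomial. Differentiating the Gaussian expectation with respect to its covariance gives
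$$\frac d{ds}\mathbb E_G[\psi(Y)P]=\mathbb E_G\Big[\sum_m\psi_m\big(a_mP-2\langle\zeta_m,H\nabla P\rangle\big)-2P\sum_{m,l}\psi_{ml}b_{ml}+\psi\big(\partial_sP-\tfrac12\operatorname{tr}(H\nabla^2P)\big)\Big].\tag{8}$$
Here subscripts on $\psi$ denote partial derivatives, and $\nabla$ acts on $G$. The terms containing $\operatorname{tr}(P_mH)$ cancel because of the centering in $Y_m$.

By (7), and the same covariance formula in the direction $v\otimes v$,
$$\mathcal LV=\sum_x\lambda_x\Big(F(1)-F(0)-F'(0)-\tfrac12\mathbb E_G\sum_{m,l}\phi_{ml}(a_m-j_m)(a_l-j_l)\Big|_{s=0}\Big).\tag{9}$$

Let $a,b,j$ denote the maxima of $|a_m|,|b_{ml}|,|j_m|$. Set
$$c=\max_{m,l}|\langle\zeta_m,Hv_l\rangle|,\qquad d=\max_m|H\zeta_m|^2,\qquad e=\max_{m,l}|\langle v_m,Hv_l\rangle|,$$
and $F_2(s)=\mathbb E_G\sum_{m,l}\phi_{ml}a_ma_l$. Formula (8) with $P=1$ gives
$$F'=\mathbb E_G\Big[\sum_m\phi_ma_m-2\sum_{m,l}\phi_{ml}b_{ml}\Big].$$
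Applying it with $P=a_m$, $P=b_{ml}$ and $P=a_ma_l$, we find
$$|F''-F_2|\lesssim\mathbb E_G\big[ab+b^2+c+d+\|H\|_{\rm HS}^2\big],\qquad |F_2'|\lesssim\mathbb E_G\big[a^3+a^2b+ac+e\big].$$

Introduce the notation
$$\mathcal I[\,\cdot\,]=\sup_{0\le s\le1}\int_0^\infty\mathbb E\sum_x\lambda_x\mathbb E_G[\,\cdot\,]\,dt .$$
In (9), Taylor's formula gives $F(1)-F(0)-F'(0)=\int_0^1(1-s)F''(s)\,ds$, and the leading term $F_2(0)/2$ cancels. Thus
$$|\mathbb E\phi(U)-\mathbb E\phi(Q)|\lesssim\mathcal I\big[a^3+a^2b+a(b+c+j)+b^2+j^2+c+d+e+\|H\|_{\rm HS}^2\big].\tag{10}$$

**Control of the remainder.** Define
$$\chi(y)=\max_m|\langle\theta_m(y),X+G\rangle|,\qquad \vartheta_x(y)=\max_m|\langle\theta_m(y),v_x\rangle|\le2\tau .$$
The operator $\Sigma-sH_x$ is a convex combination of the covariances before and after the jump. It is therefore at most $\lambda(\theta\otimes\theta)$, whatever $x$ and $s$. Lemma 6 and $\sum_x\lambda_x\mu_x\le\lambda$ imply
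$$\mathcal I[\chi(x)^2+\mu_x(\chi^2)]\lesssim1,\qquad \mathcal I[\chi(x)^4+\mu_x(\chi^4)]\lesssim\tau .\tag{11}$$

Next, $\langle\theta_m(y),v_x\rangle=K_m(x,y)-\mu_x(K_m(y,\cdot))$. Also (6) implies $\|H_x\|_{\rm HS}\le\|\mu_x(\theta\otimes\theta)\|_{\rm HS}$. Hence
$$\mu_x(\vartheta_x^2)+\|H_x\|_{\rm HS}^2\lesssim\sum_m\Big(\mu_x\big(K_m(x,\cdot)^2\big)+\mu_x^{\otimes2}(K_m^2)\Big).$$
After summation against $\lambda_x$, the right side is at most $2\sum_m\Gamma(K_m^2)$, by (2). Now (4) gives
$$\mathcal I\big[\mu_x(\vartheta_x^2)+\|H\|_{\rm HS}^2\big]\lesssim\Delta .\tag{12}$$

Put $\bar e=\mu_x(\vartheta_x^2)\le4\tau^2$ and $\bar b=2\mu_x(\chi^2)+2\bar e$. By (6),
$$|\langle z,Hz'\rangle|^2\le\mu_x(\langle\theta,z\rangle^2)\,\mu_x(\langle\theta,z'\rangle^2).$$
Consequently,
$$b\le\bar b,\qquad e\le\bar e,\qquad c^2\le\bar b\,\bar e,\qquad d\le k\tau\bar b .$$
We also have $a\le j+2\chi(x)+2\mu_x(\chi)$. Combining these bounds with (4), (5), (11) and (12), we obtain
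$$\mathcal I[a^2+\bar b]\lesssim1,\qquad \mathcal I\big[a^4+b^2+c^2+j^2+d+\bar e+\|H\|_{\rm HS}^2\big]\lesssim\kappa .$$
In particular $\mathcal I[c]\le(\mathcal I[\bar b]\,\mathcal I[\bar e])^{1/2}\lesssim\sqrt\kappa$. The Cauchy–Schwarz inequality bounds every other term of (10) by a multiple of $\sqrt\kappa$. ∎

## Appendix D. Proof of Theorem 3

Rescale the kernels so that $B_{K_m}=1$, which does not change the test. Put $k=|\mathcal M|$ and $\tau=\max_m\tau(K_m)$. We may assume $\tau\le1$. Denote the critical values of $\Phi_\alpha$ by $q_m$.

The labelled process $\{(Z_i,\varepsilon_i^0)\}$ is SR. Its features $\varepsilon\theta_m(z)$ have integral zero against its intensity, and their U-statistics are the $T_{K_m}$. By independence, its pair deficit vanishes on pairs with opposite labels. Let $\Gamma_Z$ be the pair deficit of the pooled process, and set $L_m=\Gamma_Z(K_m)$. Proposition 1 gives
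$$\mathbb ET_{K_m}=-L_m,\qquad \operatorname{Var}T_{K_m}\le C(1+\tau L_m).$$

**Kernels with a large deficit.** Given $Z$, the statistic $T_{K_m}^\varepsilon$ is centered with variance $V_m=2\sum_{i\ne j}K_m^2(Z_i,Z_j)$. Since $\Gamma_Z\ge0$, we have $\mathbb EV_m\le2$. By (1), $\alpha\le1/2$ and Cantelli's inequality, $q_m\ge-\sqrt{V_m}$. If $L_m>\tau^{-1/10}$, it follows that
$$\mathbb P(T_{K_m}>q_m)\le\mathbb P(T_{K_m}>-L_m/2)+\mathbb P(V_m>L_m^2/4)\le C\frac{1+\tau L_m}{L_m^2}\le C\tau^{1/5}.$$
These kernels contribute at most $Ck\tau^{1/5}$ to the level.

From now on, all vectors are indexed by the remaining kernels. If there are none, the proof is complete. Because $\Gamma_Z$ has mass at most $\mathbb EN$, the remaining kernels satisfy
$$\Gamma_Z(K_m^2)\le\|K_m\|_\infty\big(L_m+2\,\mathbb EN\|K_m^-\|_\infty\big)\le3\tau^{9/10}.\tag{13}$$

**The observed statistics.** Let $\Sigma^*=n\int\theta\otimes\theta\,(s_1+s_2)\,d\nu$ and $G^*\sim\mathcal N(0,\Sigma^*)$. Put $Q_m^*=|G_m^*|^2-\mathbb E|G_m^*|^2$, and let $F(q)=\mathbb P(Q^*\le q)$, with coordinatewise inequalities.

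Each $Q_m^*$ has variance $2$. A Gaussian polynomial of degree two with variance at least one falls in any interval of length $h$ with probability at most $C\sqrt h$ (Carbery and Wright, 2001). This extends to $Q_m^*$ by approximation.

Approximate orthant indicators from above and below by products of smooth cutoffs of width $h=\tau^{1/10}$. By (13), the error from Theorem 2 and the Gaussian smoothing error add up to at most
$$Ck^C\big(h^{-4}\tau^{9/20}+\sqrt h\big)\le Ck^C\tau^{1/20}.$$
Let $\gamma^3$ be a sufficiently large absolute multiple of this quantity. We may assume $(k+3)\gamma<1/2$.

The Gaussian vector supplied by Theorem 2 is centered, with covariance at most $\Sigma^*$. By Anderson's (1955) inequality, it gives at least as much mass as $G^*$ to every closed symmetric convex set. Apply this to the sets $\{z:|z_m|^2\le r_m\text{ for all }m\}$. For every deterministic $q$, we get
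$$\mathbb P\big((T_{K_m})_m\le q\big)\ge F(q)-\gamma^3 .\tag{14}$$

**The bootstrap statistics.** Let $F_Z(q)=\mathbb P((T^\varepsilon_{K_m})_m\le q\mid Z)$. Following Hoeffding (1952), take two independent sign sequences. The process $\{(Z_i,\varepsilon_i,\varepsilon_i')\}$ is SR.

Apply Theorem 2 to the features $\varepsilon\theta_m$ and $\varepsilon'\theta_m$. Here $L=0$, the quantity $\Delta$ is bounded by (13), and the Gaussian vector consists of two independent copies of $G^*$. Thus $\mathbb EF_Z(q)$ and $\mathbb EF_Z(q)^2$ are within $\gamma^3/3$ of $F(q)$ and $F(q)^2$. Chebyshev's inequality gives
$$\mathbb P\big(|F_Z(q)-F(q)|\ge\gamma\big)\le\gamma .\tag{15}$$
Coordinates equal to $+\infty$ are allowed, so (15) also applies to each marginal.

**The random critical values.** Define $\bar q_m(v)$ by $\mathbb P(Q_m^*>\bar q_m(v))=v$ for $0<v<1$, and set $\bar q_m(v)=+\infty$ for $v\le0$. By continuity, choose $u^*$ such that, with $v_m=u^*e^{-w_m}$,
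$$F\big((\bar q_m(v_m))_m\big)=1-\alpha-(k+2)\gamma .$$
Then $v_m+\gamma<1$. Put $q_m^\pm=\bar q_m(v_m\mp\gamma)$.

By (15), outside an event of probability $(2k+1)\gamma$, the functions $F_Z$ and $F$ differ by less than $\gamma$ at $q^+$, and their marginals differ by less than $\gamma$ at every $q_m^\pm$. We work outside this event.

If $u_\alpha^{(Z)}\ge u^*$, then $q_m\le q_m^+$ for all $m$. By (1),
$$1-\alpha\le F_Z(q^+)\le F(q^+)+\gamma\le1-\alpha-\gamma ,$$
a contradiction. Hence $u_\alpha^{(Z)}<u^*$. Since $\mathbb P(T^\varepsilon_{K_m}>q_m^-\mid Z)>v_m$, we conclude that $q_m\ge q_m^-$ for all $m$.

By (14), the probability that one of the remaining kernels rejects is therefore at most
$$1-F(q^-)+\gamma^3+(2k+1)\gamma\le\alpha+(4k+4)\gamma .$$
Adding the contribution of the kernels with a large deficit proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** Fix $J$ and put $D=2^J$. Thinning multiplies the intensity by $p$ and the pair deficit by $p^2$. Proposition 1, applied before thinning, gives $L=\Gamma_Z(K_J)\le pnSD$. Applied to the labelled process, it gives
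$$\mathbb ET_{K_J}=n^2\|\Pi_Jf\|_2^2-L,\qquad \operatorname{Var}T_{K_J}\le C\big(n^3S\|\Pi_Jf\|_2^2+n^2S^2D+DL\big).$$

A Rademacher chaos of order two has a subexponential norm bounded by an absolute multiple of its standard deviation (de la Peña and Giné, 1999, Corollary 3.2.6). As in Fromont et al. (2012), the critical value is thus at most $C(\ln(2/\alpha)+w_J)\sqrt{V_J}$. Here $\mathbb EV_J\le2B_{K_J}\le2n^2S^2D$.

Since $D\le n^2$, we have $\sqrt{DL}\le n\sqrt D+L$. By the inequalities of Chebyshev and Markov, the test rejects with probability at least $1-\beta$ if
$$n^2\|\Pi_Jf\|_2^2\ge C_{\alpha,\beta,S}\Big(n^{3/2}\|\Pi_Jf\|_2+(1+w_J)n\sqrt D+pnD\Big).$$
Absorbing the first term on the right and using Pythagoras' theorem proves part 1.

**Lower bound.** For large $n$, let $D=2^J$ be the largest power of two such that $3pD/n\le r^2D^{-2\delta}$. Put $\ell=n/(pD)$. Then $D\to\infty$ uniformly in $p$, and $\ell\ge3D^{2\delta}/r^2$.

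Construct the two null Poisson processes by $p$-thinning independent Poisson processes of intensity $n/p$. Let $N_{ij}$ be the count of the $i$th unthinned process in the $j$th dyadic interval. These counts are independent Poisson variables of mean $\ell$.

Given the counts, the unthinned processes consist of independent points. The observed processes are then independent and $p$-repulsive, with $s_i=N_{ij}/\ell$ on the $j$th interval. The variable
$$\ell\|f\|_2^2=\frac1{D\ell}\sum_j(N_{1j}-N_{2j})^2$$
has mean $2$ and variance $O(1/D)$. Moreover $\mathbb P(\max_{i,j}N_{ij}>2\ell)\le2De^{-\ell/3}$. Hence the event
$$\Omega=\{1\le\ell\|f\|_2^2\le3,\ \ s_1,s_2\le2\}$$
has probability tending to one, uniformly in $p$.

On $\Omega$, we have $f=\Pi_Jf$ and $\|f\|_2\le rD^{-\delta}$, so $f\in\mathcal B(\delta,r)$. Also
$$\|f\|_2^2\ge pD/n\ge c_{\delta,r}^2\,(p/n)^{2\delta/(2\delta+1)}.$$
The average power of $\Psi$ over all values of the counts is its rejection probability under the Poisson null, which is at most $\alpha$. For some value of the counts in $\Omega$, its power is therefore at most $\alpha/\mathbb P(\Omega)=\alpha+o(1)$. ∎
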